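\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,tikz,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\omega}}
\newcommand{\hi}{\overline{\omega}}

\begin{document}

\title{Third Degree Price Discrimination Under\\ Label-Free Information Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With two consumer types, a monopolist's costly information acquisition can benefit consumers, and a suitable cost function rationalizes any interior point of the surplus triangle (Tekdir, 2024). I establish limits to both conclusions. Call an information cost label-free if, like Shannon's, it is unchanged when equally large groups of consumers exchange places. Suppose that valuations have a continuous positive density and a finite mean, and that marginal revenue is strictly increasing and concave in price, as with uniform, exponential, and truncated normal or logistic valuations. Then under every label-free cost the average price paid is at least the uniform monopoly price, and every optimal segmentation that raises revenue lowers consumer surplus. For Weibull valuations, some label-free cost benefits consumers if and only if the shape parameter is below one. For linear demand I find the exact maximum of consumer surplus at each revenue level, and show that label-free costs miss at least half of the triangle. For other demand curves the share they reach can be arbitrarily small.
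\end{abstract}

\section{Introduction}

Firms that personalize prices decide what to learn about their customers. Privacy rules often leave this decision to the firm and restrict only how much it learns. A rule may require that noise be added to each record, limit the number of customer categories, or make data more expensive to process. Such rules do not refer to anybody's willingness to pay. Can a rule of this kind leave consumers better off than a ban on price discrimination?

Existing results give reasons for hope. \citet{BBM}, henceforth BBM, show that segmentations generate a whole \textit{surplus triangle} of outcomes. At one corner, consumers receive all the surplus that uniform pricing wastes. \citet{Tekdir} lets the monopolist choose the segmentation at a cost. With two consumer types, he shows that an entropy cost of moderate size can raise consumer surplus above its uniform pricing level. He also shows that every interior point of the triangle is optimal for some strictly convex, posterior-separable cost. He leaves general markets for further research.

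This paper shows that the hope fails for many standard demand curves. I consider all costs that are \textit{label-free}: the cost of a segmentation does not change when equally large groups of consumers exchange places in it. The entropy cost has this property, and so do noise requirements and limits on the number of segments. I assume neither convexity nor posterior separability.

The basic result is an inequality. With continuously distributed valuations and any label-free cost, \emph{the marginal revenue of the aggregate market, evaluated at the price paid and averaged over sales, is nonnegative} (Proposition~\ref{p:mr}). If marginal revenue is strictly increasing and concave in price, buyers therefore pay at least the monopoly price on average, and consumer surplus cannot exceed its uniform pricing level (Proposition~\ref{p:welfare}). Within the Weibull family this curvature condition is also necessary (Proposition~\ref{p:weibull}).

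To see the idea, let valuations be uniform on $(0,1)$. A segmentation gives each consumer a lottery over segments. Pick a thin slice of valuations of width $\delta$. Hand its lotteries to the consumers at the bottom of the market, and hand each lottery used below the slice to the consumer whose valuation is $\delta$ higher. The cost does not change. The monopolist can now add $\delta$ to every price below the slice, and she loses only the sales she used to make to the slice itself. If the slice is placed at random, a sale at price $p$ earns an extra $\delta$ with probability about $1-p$ and is lost with probability about $\delta$. Her expected gain on that sale is about $\delta(1-2p)$. At an optimum, the average price paid must therefore be at least $1/2$. Consumers who pay $1/2$ on average cannot do better than consumers who buy freely at $1/2$.

My second contribution concerns rationalization. In this uniform market, the largest consumer surplus that a label-free cost can deliver at revenue $PS$ is exactly
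\[
CS=PS\,(1-2PS)
\]
(Proposition~\ref{p:linear}). Its maximum is $1/8$, against $1/4$ in BBM. For other demand curves, label-free costs reach an arbitrarily small share of the triangle (Proposition~\ref{p:small}).

\subsection{Related Literature}

The closest paper is \citet{Tekdir}. His positive results concern two-point distributions, and his rationalizing cost is tailored to the valuations, so nothing here contradicts them. My bounds cover the entropy cost at every cost level, together with every other label-free cost. Proposition~\ref{p:finite} gives a version in his finite model.

The classical literature, beginning with \citet{Pigou} and \citet{Robinson}, takes the segments as given. \citet{ACV} and \citet{Cowan} sign the effects of discrimination using the curvature of segment demands. \citet{FHS} characterize when every refinement of information helps or hurts, assuming that each observable type has its own smooth demand curve. They show that neither property holds when valuations can be learned almost perfectly. \citet{BHW} give conditions under which no segmentation helps consumers when the seller also screens by quality. \citet{Fallah} describe the outcomes of all segmentations under a particular privacy mechanism. In my model the segments are unrestricted, and segmentations that help consumers do exist. The bound arises because the monopolist does not choose them, and its only curvature assumption is on aggregate demand.

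Invariance properties of information costs are studied by \citet{CDL} and \citet{HL}. \citet{BDP} analyze choice under Csisz\'ar information, a large family of label-free costs. The neighborhood-based costs of \citet{HW} make nearby states harder to distinguish, and are generally not label-free.

The method has two precedents. \citet{MY} obtain equilibrium restrictions in coordination games from small translations of a choice rule that barely change its cost. \citet{SY} use measure-preserving reorderings to describe privacy-preserving signals. Marginal revenue is the virtual value of \citet{Myerson}, as interpreted by \citet{BR}. I am not aware of an earlier version of Proposition~\ref{p:mr} or of its welfare consequences.

Section 2 presents the model and Section 3 derives the marginal revenue inequality. Section 4 studies consumer surplus, Section 5 studies the surplus triangle, and Section 6 concludes. Proofs are in the Appendix.

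\section{Model}

A monopolist with zero production cost faces a unit mass of consumers with unit demand. Except in Section~\ref{s:finite}, I maintain the following assumptions. Valuations $\omega$ lie in an interval $(\lo,\hi)$, where $0\le\lo<\hi\le\infty$. They have a finite mean $W$ and a density $f$ that is continuous and positive on this interval. Demand is $D(p)=\Pr(\omega\ge p)$, and $P:(0,1]\to[\lo,\hi)$ is its inverse. Marginal revenue at price $p$ is
\[
MR(p)=p-m(p),\qquad m(p)=\frac{D(p)}{f(p)}.
\]
I assume that $m(p)$ has a limit in $[0,\infty]$ as $p\downarrow\lo$, and use this limit to define $m(\lo)$ and $MR(\lo)$. A consumer's \textit{rank} $q=D(\omega)$ is uniform on $(0,1)$.

A \textit{segmentation} $\sigma$ assigns to each rank $q$ a lottery $\sigma(\cdot\mid q)$ over segments $s$. Formally, it is a Markov kernel into a standard Borel space, and kernels that agree almost everywhere are identified. A \textit{pricing rule} is a measurable function $p(s)\ge0$. Write $p$ for the random price that a consumer faces and $B=\{\omega\ge p\}$ for the event that he buys. Output, producer surplus and consumer surplus are
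\[
Q=\Pr(B),\qquad PS=\E[p\,\one_B],\qquad CS=\E[(\omega-p)\one_B].
\]
Thus $PS$ is revenue before information costs, as in the rationalization result of \citet{Tekdir}. Let $p^*$ be an optimal uniform price, and let $\pi^*=p^*D(p^*)$ and $CS^*=\E(\omega-p^*)^+$.

A \textit{cost function} assigns a number $c(\sigma)\in[0,\infty]$ to each segmentation, and assigns zero to the segmentation with a single segment. A pair $(\sigma,p)$ is \textit{optimal} if it maximizes $PS-c(\sigma)$. My bounds hold at every optimal pair, so they need no tie-breaking rule.

\begin{definition}
Let $T$ be a measure-preserving bijection of $(0,1)$, up to null sets. The \textit{relabeling} $\sigma^T$ gives rank $Tq$ the lottery that $\sigma$ gives rank $q$. A cost function is \textbf{label-free} if $c(\sigma^T)=c(\sigma)$ for all $\sigma$ and $T$.
\end{definition}

\begin{example}
The entropy cost is $k$ times the mutual information between $\omega$ and $s$. It is label-free because mutual information is unchanged by a bijection of one of its arguments. More generally, let $L_s$ be the density of ranks within segment $s$. A relabeling only rearranges $L_s$, so every cost of the form $\E\int h(L_s(q))\,dq$ is label-free. Other examples are a fee per additional segment, a bound on channel capacity, and a local differential privacy constraint. A constraint is represented by an infinite cost of violating it.
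\end{example}

Call $(\sigma,p)$ \textit{stable} if no relabeling of $\sigma$, combined with any pricing rule, earns more revenue than $(\sigma,p)$. The following revealed preference observation, in the spirit of \citet{CD}, removes the cost function from the problem.

\begin{lemma}\label{l:stable}
A pair $(\sigma,p)$ is optimal for some label-free cost if and only if it is stable. The cost can be chosen to be monotone in the Blackwell order.
\end{lemma}

\section{Solving the Monopolist's Problem}

An explicit solution is out of reach for such a large class of costs. All solutions, however, satisfy one linear inequality.

\begin{proposition}\label{p:mr}
For every label-free cost, every optimal pair satisfies
\[
\E\big[MR(p)\,\one_B\big]\ge0 .
\]
\end{proposition}

Here $MR$ belongs to the aggregate market, and it is evaluated at the price rather than at the buyer's valuation. The inequality does not follow from optimal pricing within segments. For uniform valuations on $(0,1)$ it reads $2PS\ge Q$, whereas the consumer-optimal outcome of BBM has $PS=1/4$ and $Q=1$.

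\begin{example}
The inequality can bind. Let $\lo=0$, and allow at most $n$ segments at no cost. The monopolist picks $n$ prices and charges each consumer the highest one that he accepts. Any additional interior price raises revenue, so the optimal prices satisfy $0=p_0<p_1<\dots<p_n<\hi$. Revenue is $\sum_j(p_j-p_{j-1})D(p_j)$. If $G_j$ is the mass of sales at $p_j$, the first-order conditions are $G_j=(p_j-p_{j-1})f(p_j)$. Multiplying by $m(p_j)$ and summing gives $\sum_jG_jm(p_j)=PS$, which is equality in Proposition~\ref{p:mr}.
\end{example}

\subsection{Finitely Many Types}\label{s:finite}

Consider the model of \citet{Tekdir} with $K$ equally likely valuations $0<\omega_1<\dots<\omega_K$. A relabeling is now a permutation of the types. His cost is proportional to the expected reduction of a concave function $H$ of the type shares. It is label-free whenever $H$ is symmetric in its arguments. Put $\omega_{K+1}=\omega_K$.

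\begin{proposition}\label{p:finite}
Suppose that the $K$ types are equally likely and the cost is label-free. If $G_j$ is the mass of sales at price $\omega_j$ in an optimal pair, then
\[
\sum_{j=1}^K G_j\big[\omega_j-(K-j)(\omega_{j+1}-\omega_j)\big]\ge0 .
\]
If moreover $\omega_j=j$ for $j\le K$ and $K$ is even, consumer surplus is at most its value under the optimal uniform price $K/2$.
\end{proposition}

With equally likely valuations $1,2,3,4$, the triangle extends to $CS=1$, but no symmetric $H$ yields more than $3/4$.

\section{Welfare Analysis}

I return to continuous valuations. The next proposition is the main result.

\begin{proposition}\label{p:welfare}
Suppose that $MR$ is strictly increasing and concave on $(\lo,\hi)$. For every label-free cost, every optimal pair satisfies
\[
PS\ge p^*Q\qquad\text{and}\qquad CS\le\int_0^Q\big(P(q)-p^*\big)\,dq\le CS^* .
\]
If $PS>\pi^*$, then $CS<CS^*$.
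\end{proposition}

At an interior optimum, a uniform-pricing monopolist passes a change in marginal cost through to her price at the rate $1/MR'(p)$. Concavity of $MR$ says that this rate is nondecreasing. The hypothesis holds whenever $m$ is convex and nonincreasing. This covers the following distributions, at any scale.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Distribution of valuations & $m(p)$\\
\hline
Uniform on $(\lo,\hi)$ & $\hi-p$\\
Exponential & $1$\\
Logistic with location $u$, truncated at zero & $1+e^{u-p}$\\
Normal with location $u$, truncated at zero & $\int_0^\infty e^{-t(p-u)-t^2/2}\,dt$\\
Gamma with shape $a\ge1$ & $\int_0^\infty(1+t/p)^{a-1}e^{-t}\,dt$\\
Weibull with shape $a\ge1$ & $p^{1-a}/a$\\
\hline
\end{tabular}
\end{center}
In both integrals the integrand is log-convex and nonincreasing in $p$. In all these markets, no label-free regulation of information gives consumers more total surplus than uniform pricing does.

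The exponential distribution has linear marginal revenue, so it lies on the boundary of the hypothesis. The conclusion fails for Weibull shapes arbitrarily close to it.

\begin{proposition}\label{p:weibull}
Let $D(p)=\exp(-p^a)$ with $a>0$. There is a label-free cost with an optimal pair satisfying $CS>CS^*$ if and only if $a<1$. For $a<1$, such a cost also exists when the distribution is conditioned on $\omega>(1-a)^{1/a}$, in which case $MR$ is strictly increasing.
\end{proposition}

In the construction, the monopolist may target any consumers she likes, but each attempt succeeds with a small probability. She targets consumers with high valuations and cuts the price for everybody else. When marginal revenue is strictly convex, the cut is worth more to consumers than the surcharge costs them.

\section{Rationalization}

The surplus triangle is the set of pairs with $CS\ge0$, $PS\ge\pi^*$ and $CS+PS\le W$.

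\begin{definition}
A pair $(CS,PS)$ is \textbf{label-free rationalizable} if it is the outcome of an optimal pair for some label-free cost. Let $\mathcal R$ be the set of these outcomes.
\end{definition}

\begin{proposition}\label{p:linear}
Let valuations be uniform on $(0,1)$.
\begin{enumerate}
\item For every $\pi\in[1/4,1/2]$,
\[
\max\{CS:(CS,\pi)\in\mathcal R\}=\pi(1-2\pi).
\]
\item If $\pi=n/(2n+2)$ for an integer $n\ge1$, this maximum is attained under a label-free cost that is convex and posterior-separable.
\item For every label-free cost, every optimal pair has $Q\ge1/2$ and $CS\ge(1-3PS)/2$.
\item The set $\mathcal R$ is convex, and covers between one sixth and one half of the area of the triangle.
\end{enumerate}
\end{proposition}

Figure~\ref{f:triangle} illustrates the result. The set $\mathcal R$ meets the base of the triangle only at the uniform pricing outcome. It meets the efficient edge only at perfect price discrimination.

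\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=20cm,y=20cm]
\fill[gray!20] plot[domain=0.25:0.5,variable=\t] ({\t*(1-2*\t)},{\t}) -- (0,0.3333) -- cycle;
\fill[gray!65] plot[domain=0.25:0.5,variable=\t] ({\t*(1-2*\t)},{\t}) -- cycle;
\draw (0,0.25) -- (0.25,0.25) -- (0,0.5) -- cycle;
\draw[very thick] plot[domain=0.25:0.5,variable=\t] ({\t*(1-2*\t)},{\t});
\draw[->] (0,0.25) -- (0.29,0.25) node[right] {$CS$};
\draw[->] (0,0.25) -- (0,0.53) node[above] {$PS$};
\node[left] at (0,0.25) {$1/4$};
\node[left] at (0,0.3333) {$1/3$};
\node[left] at (0,0.5) {$1/2$};
\node[below] at (0.125,0.25) {$1/8$};
\node[below] at (0.25,0.25) {$1/4$};
\end{tikzpicture}
\caption{Linear demand. The set $\mathcal R$ contains the dark region and lies within the shaded regions. The thick curve is its exact right boundary.}
\label{f:triangle}
\end{figure}

Across demand curves, there is no positive lower bound on the share of the triangle that can be rationalized.

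\begin{proposition}\label{p:small}
Let $P(q)=1-q^b$ with $b>0$. Every point of $\mathcal R$ satisfies
\[
CS\le\frac{W-\pi^*}{\ln(1+b)},
\]
and $\mathcal R$ covers at most a fraction $2/\ln(1+b)$ of the triangle.
\end{proposition}

The last result is a lower bound on how much a cost must depend on labels in order to help consumers.

\begin{proposition}\label{p:robust}
Let valuations be uniform on $(0,1)$, and suppose that $c(\sigma^T)\le c(\sigma)+\eta$ for all $\sigma$ and $T$. Then every optimal pair satisfies $CS\le\frac18+\sqrt{2\eta}$.
\end{proposition}

\section{Conclusion}

Under a label-free cost, the monopolist can redirect her information toward different consumers for free. When valuations are continuous and marginal revenue is strictly increasing and concave, this option alone prevents consumers as a group from gaining. In such markets, an information cost that helps them must depend on which valuations the information distinguishes.

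Two questions about linear demand remain open. I have bounded the left boundary of $\mathcal R$ but have not determined it. I have also shown that posterior-separable costs attain the right boundary only at a sequence of points, and the cost used there is convex but not strictly convex.

\section{Appendix}

If $(q,s)$ is distributed according to $\sigma$, then $(Tq,s)$ is distributed according to $\sigma^T$. I therefore compute revenue under a relabeling by moving each consumer from rank $q$ to rank $Tq$ and leaving him in his segment.

\subsection{Proof of the Lemma}

\begin{proof}[Proof of Lemma~\ref{l:stable}]
An optimal segmentation has finite cost, and its relabelings have the same cost. None of them can earn more revenue, so an optimal pair is stable.

Conversely, let $(\sigma,p)$ be stable. Let $\mathcal C$ consist of all garblings of relabelings of $\sigma$. Set $c=0$ on $\mathcal C$ and $c=W+1$ elsewhere. The set $\mathcal C$ contains the one-segment segmentation and is closed under garbling. It is also closed under relabeling, because the two operations commute. Hence $c$ is Blackwell monotone and label-free.

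Outside $\mathcal C$, the monopolist's net payoff is negative. A pricing rule for a garbling of $\sigma^T$ is a random mixture of pricing rules for $\sigma^T$, so by stability it earns no more than $(\sigma,p)$. Thus $(\sigma,p)$ is optimal.
\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{p:mr}]
The pair is stable by Lemma~\ref{l:stable}. We have $p\ge\lo$ almost surely, since otherwise raising the lower prices to $\lo$ would increase revenue. Put $r=D(p)$. Then $B=\{q\le r\}$, and on $B$ we have $r>0$ and $p=P(r)$.

Fix $0<\delta<z<1$, let $I=(z-\delta,z]$, and define
\[
Tq=\begin{cases}q& q\le z-\delta,\\ q+1-z& q\in I,\\ q-\delta& q>z.\end{cases}
\]
This map exchanges two adjacent intervals, so it preserves measure. Raise the price to $P(r-\delta)$ in each segment with $r>z$, and leave the other prices unchanged.

Every former buyer with $q\notin I$ still buys. Indeed, if $r>z$, then either $Tq=q\le z-\delta<r-\delta$ or $Tq=q-\delta\le r-\delta$. If $r\le z$, then $q\le z-\delta$, and neither his rank nor his price changes. All other consumers make nonnegative payments. Stability therefore gives
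\begin{equation}\label{e:shift}
\E\Big[\one_B\,\one\{r>z,\ q\notin I\}\big(P(r-\delta)-P(r)\big)\Big]\le\E\big[\one_B\,\one\{q\in I\}\,p\big].
\end{equation}

Integrate over $z\in(\delta,1)$ and apply Tonelli's theorem. For fixed $(q,r)$, the set of $z$ with $q\in I$ has length at most $\delta$. The set of $z\in(\delta,r)$ with $q\notin I$ has length at least $(r-2\delta)^+$. Dividing by $\delta$, we obtain
\begin{equation}\label{e:avg}
\E\Big[\one_B\,(r-2\delta)^+\,\frac{P(r-\delta)-P(r)}{\delta}\Big]\le PS,
\end{equation}
where the integrand is zero if $r\le2\delta$.

Let $\delta\downarrow0$. On $B\cap\{r<1\}$ the integrand tends to $-rP'(r)=m(p)$. If $r=1$, the mean value theorem shows that the difference quotient equals $m(P(\xi))/\xi$ for some $\xi\in(1-\delta,1)$, so the integrand tends to $m(\lo)=m(p)$. Fatou's lemma gives $\E[m(p)\one_B]\le PS=\E[p\,\one_B]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:finite}]
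Optimal prices lie in $\{\omega_1,\dots,\omega_K\}$. Let $x_{ji}$ be the mass of type $i$ consumers who face price $\omega_j$, so that $G_j=\sum_{i\ge j}x_{ji}$.

Fix $\ell\le K$. Move type $i$ to $i+1$ for each $i<\ell$, move type $\ell$ to $1$, and leave the other types in place. Replace each price $\omega_j$ with $j\le\ell$ by $\omega_{j+1}$. Every former buyer of a type other than $\ell$ still buys. The cost is unchanged, so optimality implies
\[
\sum_{j\le\ell}\big[(G_j-x_{j\ell})\,\omega_{j+1}-G_j\omega_j\big]\le0 .
\]
Summing over $\ell$ gives $\sum_jG_j[(K-j)\omega_{j+1}-(K-j+1)\omega_j]\le0$, which is the first claim.

If $\omega_j=j$, the claim reads $\sum_jG_j(2j-K)\ge0$, that is, $PS\ge KQ/2$. Hence
\[
CS\le\E[(\omega-K/2)\one_B]\le\E(\omega-K/2)^+ .
\]
For even $K$, the price $j=K/2$ maximizes the uniform pricing revenue $j(K-j+1)/K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:welfare}]
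The revenue $pD(p)$ has derivative $-f(p)MR(p)$. It tends to zero as $p\uparrow\hi$, because the mean is finite. So $MR$ is positive somewhere.

If $MR$ is positive on all of $(\lo,\hi)$, then $p^*=\lo$. Since $p\ge\lo$ almost surely, $PS\ge p^*Q$. Otherwise $p^*$ is the unique zero of $MR$ in $(\lo,\hi)$. As $MR$ is concave and strictly increasing, there is $\lambda>0$ with $MR(p)\le\lambda(p-p^*)$ on $[\lo,\hi)$. Proposition~\ref{p:mr} then gives $\lambda(PS-p^*Q)\ge0$.

In both cases,
\[
CS=\E[\omega\one_B]-PS\le\E[(\omega-p^*)\one_B]\le\int_0^Q\big(P(q)-p^*\big)\,dq\le\E(\omega-p^*)^+ .
\]
The middle inequality holds because $Q$ units are worth most when they go to the highest valuations. If $CS=CS^*$, all these inequalities are equalities. Then $B=\{\omega\ge p^*\}$ almost surely, and $PS=p^*Q=\pi^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:weibull}]
For $a\ge1$, apply Proposition~\ref{p:welfare}. Let $a<1$, and rescale valuations so that $D(p)=\exp(-p^a/a)$. Then $MR(p)=p-p^{1-a}$ is strictly convex, with $MR(1)=0$ and $MR'(1)=a$. The revenue $R(p)=pD(p)$ has the unique maximizer $p^*=1$, and $R''(1)=-aD(1)$.

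\textit{Step 1: a stable pair.} Fix $\theta\in(0,1)$. Consider the segmentations with a regular and a special segment in which each consumer enters the special segment with probability at most $\theta$. This class is closed under relabeling, so a pair that maximizes revenue within it is stable. With regular price $x$ and special price $y$, the largest revenue in the class is $R(x)+\theta\,\Gamma(x,y)$, where
\[
\Gamma(x,y)=\E\big(y\one\{\omega\ge y\}-x\one\{\omega\ge x\}\big)^+
=\begin{cases}(y-x)D(y)&y\ge x,\\ y\,(D(y)-D(x))&y\le x.\end{cases}
\]
Let an infinite price collect nothing. By dominated convergence, the objective is then continuous on $[0,\infty]^2$, so it has a maximizer $(x_\theta,y_\theta)$. Since $0\le\Gamma\le R(1)$, we have $R(x_\theta)\ge(1-\theta)R(1)$, and hence $x_\theta\to1$ as $\theta\downarrow0$. Since $y_\theta$ maximizes $\Gamma(x_\theta,\cdot)$, each of its limit points maximizes $\Gamma(1,\cdot)$.

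\textit{Step 2: the special price is the higher one.} For $0<y<1$, put $t=(1-y^a)/a$, so that $0<at<1$. Then
\[
\frac{\Gamma(1,y)}{D(1)}=(e^t-1)(1-at)^{1/a},\qquad
\frac{\Gamma(1,e^t)}{D(1)}=(e^t-1)\exp\Big(-\frac{e^{at}-1}{a}\Big).
\]
Comparing power series shows that $e^z-1<-\ln(1-z)$ for $0<z<1$. Hence $\Gamma(1,y)<\Gamma(1,e^t)$. Also, $\Gamma(1,\cdot)$ vanishes at $0$, $1$ and $\infty$. All its maximizers therefore lie in $(1,\infty)$.

On that interval the derivative of $\Gamma(1,y)$ is $f(y)(1-MR(y))$, and $MR$ is strictly increasing. So the maximizer $y_0$ is unique, $MR(y_0)=1$, and $y_\theta\to y_0$. Strict convexity gives
\begin{equation}\label{e:convex}
1=MR(y_0)>a\,(y_0-1).
\end{equation}

\textit{Step 3: consumers gain.} For small $\theta$ we have $0<x_\theta<y_\theta<\infty$. The first-order condition in $x$ is $R'(x_\theta)=\theta D(y_\theta)$, so
\[
x_\theta=1-\frac{\theta D(y_0)}{aD(1)}+o(\theta).
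\]
The largest revenue is attained by sending consumers with $\omega\ge y_\theta$ to the special segment with probability $\theta$, and sending nobody else there. Consequently
\begin{align*}
CS&=\int_{x_\theta}^\infty D(p)\,dp-\theta(y_\theta-x_\theta)D(y_\theta)\\
&=CS^*+\theta D(y_0)\Big[\frac1a-(y_0-1)\Big]+o(\theta).
\end{align*}
By \eqref{e:convex}, this exceeds $CS^*$ for small $\theta$. Lemma~\ref{l:stable} supplies the cost.

\textit{Step 4: the conditioned distribution.} In the rescaled units, $MR'(p)=1-(1-a)p^{-a}$ is positive exactly when $p>p_0$, where $p_0=(1-a)^{1/a}<1$. Condition on $\omega>p_0$. Prices below $p_0$ are then dominated by $p_0$. For prices of at least $p_0$, conditioning leaves $MR$ unchanged and divides $R$, $\Gamma$ and consumer surplus by $D(p_0)$. Since $x_\theta,y_\theta>p_0$ for small $\theta$, the same pair is stable and has $CS>CS^*$.

The cutoff in the last sentence of Proposition~\ref{p:weibull} must be read in these units, that is, as a multiple of the monopoly price. In the original units the conditioning event is $\omega>(1-a)^{1/a}p^*=((1-a)/a)^{1/a}$, and monotonicity of $MR$ is claimed for this cutoff.
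\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:linear}]
\textit{Part 1, upper bound.} Here $p^*=1/2$, so Proposition~\ref{p:welfare} gives $Q\le2PS\le1$. Therefore
\[
CS+PS\le Q-Q^2/2\le2PS-2PS^2 .
\]

\textit{Part 1, construction.} Full revelation is stable and settles the case $\pi=1/2$. Otherwise put $g=1-2\pi\in(0,1/2]$, and write $1/g=n+\gamma$ with an integer $n\ge1$ and $\gamma\in[1,2)$. Let $\theta=2-2/\gamma\in[0,1)$. Use the prices
\[
p_j=jg\quad(1\le j\le n),\qquad p_{n+1}=\frac{1+ng}{2}.
\]
Send valuations below $p_1$ to segment $1$, and valuations in $[p_j,p_{j+1})$ to segment $j$. Send valuations of at least $p_{n+1}$ to segment $n+1$ with probability $\theta$, and to segment $n$ otherwise.

To prove stability, take any relabeling and any prices $x_1,\dots,x_{n+1}$, which we may assume lie in $[0,1]$. Each consumer either belongs for sure to one of the first $n$ segments, or is drawn between segments $n$ and $n+1$ with probabilities $1-\theta$ and $\theta$. Let $t_j(\omega)$ be the largest of $0,x_1,\dots,x_j$ that does not exceed $\omega$. In either case, a consumer with valuation $\omega$ pays on average at most
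\[
(1-\theta)\,t_n(\omega)+\theta\,t_{n+1}(\omega).
\]
The points $x_1,\dots,x_n$ cut $[0,1]$ into intervals of lengths $\ell_0,\dots,\ell_n\ge0$, and $\int_0^1t_n=\frac12-\frac12\sum_i\ell_i^2$. The point $x_{n+1}$ splits one interval, say the one of length $\ell_j$. This raises the integral by the product of the lengths of the two pieces, which is at most $\ell_j^2/4$. Since $1-\theta/2=1/\gamma$, revenue is at most
\[
\frac12-\frac12\Big(\sum_{i\ne j}\ell_i^2+\frac{\ell_j^2}{\gamma}\Big)\le\frac12-\frac1{2(n+\gamma)}=\pi,
\]
by the Cauchy--Schwarz inequality.

The original pair attains each of these bounds. It has $n$ intervals of length $g$, and a last interval of length $\gamma g$ that is split at its midpoint. So it is stable and earns $\pi$. Exactly the consumers with $\omega\ge g$ buy, and hence
\[
CS=\frac{1-g^2}{2}-\frac{1-g}{2}=\pi(1-2\pi).
\]

\textit{Part 2.} Now $g=1/(n+1)$ and $\theta=0$, so the segmentation above is a partition into $n$ sets. Let $L_s$ be the density of valuations in segment $s$, and put
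\[
c(\sigma)=k\big(\E\|L_s\|_\infty-1\big),\qquad k=g^2/2,
\]
where the norm is infinite if the segment has no bounded density. This cost is label-free, convex and posterior-separable. It is an increasing transformation of the maximal leakage of \citet{IWK}.

Let $h(\omega)=(\omega-g)^+$. For every price $x$,
\[
\int_0^1\big(x\one\{\omega\ge x\}-h(\omega)\big)^+d\omega\le k .
\]
Indeed, the integral is at most $\int_x^{x+g}(x+g-\omega)\,d\omega=k$ if $x\ge g$, and at most $x(g-x)+x^2/2\le k$ if $x<g$. Revenue per consumer in segment $s$ is therefore at most $\E[h(\omega)\mid s]+k\|L_s\|_\infty$. It follows that every pair has
\[
PS-c(\sigma)\le\E h(\omega)+k=\frac{(1-g)^2}{2}+k .
\]
The partition has $\E\|L_s\|_\infty=n$, so its net payoff is $(1-g)/2-nk+k$. This equals the upper bound because $ng=1-g$.

\textit{Part 3.} Let $(\sigma,p)$ be stable. Then $0<p<1$ almost surely. Otherwise, replacing all other prices by a sufficiently small positive price would raise revenue.

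Fix $0<\delta<y<z\le1$. Move valuations in $(y-\delta,y]$ up by $z-y$, and move valuations in $(y,z]$ down by $\delta$. Replace each price $p\in(y-\delta,z]$ by $\max(p,y)-\delta$, which is a cut of at most $\delta$.

Every former buyer still buys. If his price was cut, his new valuation is at least $\max(\omega,y)-\delta$. If it was not, the claim follows because the relabeling only permutes $(y-\delta,z]$. In addition, consumers with $y-\delta<\omega\le y<p\le z$ now have valuations above $z-\delta$, and they buy at the price $p-\delta$. Stability gives
\[
\E\big[(p-\delta)\one\{y-\delta<\omega\le y<p\le z\}\big]\le\delta\,\E\big[\one_B\one\{y-\delta<p\le z\}\big].
\]
Let $\nu$ be the measure on $(0,1]$ with density $z^{-2}$ and an additional unit atom at $1$, so that $\nu([p,1])=1/p$. Integrating over $z\in(y,1]$ against $\nu$ yields
\[
\E\Big[\Big(1-\frac\delta p\Big)\one\{y-\delta<\omega\le y<p\}\Big]\le\delta\,\E\Big[\frac{\one_B\one\{y<p+\delta\}}{p}\Big].
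\]
For $j\in\{0,1\}$, multiply by $y^j/\delta$ and integrate over $y\in(\delta,1)$. By Fatou's lemma, the lower limit of the left side as $\delta\downarrow0$ is at least $\E[\omega^j\one\{\omega<p\}]$. The right side is at most
\[
\E\Big[\frac{\one_B}{p}\int_\delta^{p+\delta}y^j\,dy\Big],
\]
which equals $Q$ for $j=0$ and $PS/2+\delta Q$ for $j=1$. Hence
\[
1-Q\le Q\qquad\text{and}\qquad \frac12-CS-PS\le\frac{PS}{2}.
\]

\textit{Part 4.} Take two stable pairs. Choose between them by an independent coin, and record its outcome in the name of the segment. A relabeling of the resulting segmentation relabels both components, and can raise revenue in neither. The mixture is therefore stable, and $\mathcal R$ is convex.

By Part 1, $\mathcal R$ contains the region between the parabola and its chord, whose area is
\[
\int_{1/4}^{1/2}(1-2\pi)\Big(\pi-\frac14\Big)\,d\pi=\frac1{192}.
\]
By Parts 1 and 3, the area of $\mathcal R$ is at most
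\[
\int_{1/4}^{1/2}\pi(1-2\pi)\,d\pi-\int_{1/4}^{1/3}\frac{1-3\pi}{2}\,d\pi=\frac1{48}-\frac1{192}=\frac1{64}.
\]
The triangle has area $1/32$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:small}]
Here $m(p)=b(1-p)$, so $MR(p)=(1+b)p-b$ and Proposition~\ref{p:welfare} applies. We have $p^*=W=b/(1+b)$, and uniform pricing sells $Q^*=(1+b)^{-1/b}$ units. Direct integration gives $CS^*=p^*Q^*/(1+b)$, while $W-\pi^*=p^*(1-Q^*)$. Using $e^x-1\ge x$,
\[
\rho:=\frac{CS^*}{W-\pi^*}=\frac{1}{(1+b)\big((1+b)^{1/b}-1\big)}\le\frac1{\ln(1+b)}.
\]
The part of the triangle with $CS\le CS^*$ is a fraction $1-(1-\rho)^2\le2\rho$ of its area.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:robust}]
The case $\eta=0$ follows from Proposition~\ref{p:welfare}, and the claim is trivial for $\eta\ge2$. So let $0<\eta<2$. At an optimal pair, no relabeling and repricing raises revenue by more than $\eta$. Thus \eqref{e:shift} holds with $\eta$ added to its right side, and \eqref{e:avg} holds with $\eta/\delta$ added.

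For uniform valuations the difference quotient in \eqref{e:avg} equals one, and $r=1-p$ on $B$. Hence $Q-PS-2\delta\le PS+\eta/\delta$. Taking $\delta=\sqrt{\eta/2}$ gives $PS\ge Q/2-\sqrt{2\eta}$. Therefore
\[
CS\le Q-\frac{Q^2}{2}-PS\le\frac{Q(1-Q)}{2}+\sqrt{2\eta}\le\frac18+\sqrt{2\eta}.\qedhere
\]
\end{proof}

\end{document}
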